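\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\widehat{\mathcal{P}}_{2}}

\title{A short proof of the eigenvalue bounds for permuted preconditioning in Neumann boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the eigenvalue bounds of Wang, Zhang and Chen for their block triangular preconditioner in pure Neumann boundary control. The setting is that of Lagrange elements on quasi-uniform triangulations of a polygon, with controls in the trace space and with some interior basis function of nonzero integral (for linear elements, some interior node). One block column operation and one block row operation yield the characteristic polynomial. Both bounds are then read from the discrete state equation. With mesh size $h$ and regularization parameter $\beta$, the eigenvalues different from $1$ lie in $[1+ch^{3}/\beta,\,1+d_{0}/\beta]$. This implies the original bounds and removes the factor $h^{-1}$ from the upper one.
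\end{abstract}

\section{Introduction}

Discretized optimal control problems lead to saddle point systems, and many preconditioners for them are assembled from solves with the state and adjoint operators. In \cite{BS}, Battermann and Sachs studied block preconditioners of this kind. In \cite{BG}, Biros and Ghattas derived such preconditioners from a block factorization that isolates the reduced Hessian. Pestana and Rees \cite{PR} analyzed the related null-space preconditioners for general saddle point matrices. For boundary control with mixed boundary conditions, Wang \cite{W} used a permutation to obtain a block triangular preconditioner.

With pure Neumann conditions the stiffness matrix is singular. Bochev and Lehoucq \cite{BL} discussed how to remove the singularity by prescribing the mean of the solution. In \cite{WZC}, Wang, Zhang and Chen combined this device with a row permutation and obtained a preconditioner $\PP$ for an extended matrix $\A$. Let $n$ and $m_{B}$ be the numbers of state and control unknowns. Their main result \cite[Proposition~1, called Proposition~4-2 in the text]{WZC} says that $\PP^{-1}\A$ has $2n+2$ eigenvalues equal to $1$ and $m_{B}$ eigenvalues in
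\begin{equation}\label{target}
\Big[\,1+\frac{c\,h^{3}}{\beta},\ 1+\frac{d\,h^{-1}}{\beta}\,\Big],
\end{equation}
with $c$ and $d$ independent of $h$ and $\beta$. Their argument, which is the only one we know of, passes through a Schur complement eigenproblem, a nonsymmetric matrix product, mass lumping, Cauchy interlacing, and a lemma on a block of the inverse of the extended stiffness matrix.

The contribution here is a proof that needs none of these steps. It consists of one determinant identity and one two-sided estimate of the state by the control. Under the assumptions of Section~2.1, it gives \eqref{target} with an upper bound independent of $h$. It also shows that the one eigenvalue not counted in \cite{WZC} equals $1$. The elimination behind the identity is the classical reduced Hessian factorization \cite{BG,PR}, applied to the pencil $\A-\mu\PP$, and the upper estimate is the usual energy estimate. The step particular to this problem is the lower estimate, in which the interior rows of the state equation control the multiplier of the mean value constraint.

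Section~2 fixes the discretization and lists the finite element estimates that are used. Section~3 recalls the extended system and its preconditioner. Section~4 contains the proof, and Section~5 concludes.

\section{Problem formulation}

Let $\Omega\subset\mathbb{R}^{2}$ be a bounded connected Lipschitz polygon and let $\beta>0$. The control problem is
\[
\min_{y,u}\ \frac12\|y-y_{d}\|_{\Omega}^{2}+\frac{\beta}{2}\|u\|_{\partial\Omega}^{2}
\quad\text{subject to}\quad
-\nabla^{2}y=f\ \text{ in }\Omega,\qquad \frac{\partial y}{\partial n}=u\ \text{ on }\partial\Omega,
\]
where $\|\cdot\|_{\Omega}$ and $\|\cdot\|_{\partial\Omega}$ are the $L_{2}$ norms. The Euclidean norm is denoted by $|\cdot|$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $h$, $\beta$ and the vectors or functions involved, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Discretization}

We use continuous Lagrange elements of a fixed degree on a shape-regular, quasi-uniform family of triangulations. The standard nodal basis $\phi_{1},\dots,\phi_{n}$ is numbered so that the $m_{B}$ boundary nodes come first. The subscripts $B$ and $I$ denote the boundary and interior parts of a vector. As in the analysis of \cite[Section~4.2]{WZC}, the control space is the trace of the state space. Thus $\by\in\mathbb{R}^{n}$ and $\bu\in\mathbb{R}^{m_{B}}$ represent $y_{h}=\sum_{j}y_{j}\phi_{j}$ and $u_{h}=\sum_{j\le m_{B}}u_{j}\phi_{j}|_{\partial\Omega}$. The symmetric matrices $M$, $K$, $M_{b}$ and the matrix $N_{b}$ are defined by
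\[
\by^{T}M\by=\|y_{h}\|_{\Omega}^{2},\quad
\by^{T}K\by=\|\nabla y_{h}\|_{\Omega}^{2},\quad
\bu^{T}M_{b}\bu=\|u_{h}\|_{\partial\Omega}^{2},\quad
\by^{T}N_{b}\bu=\int_{\partial\Omega}y_{h}u_{h}\,ds .
\]
In particular, $(N_{b}\bu)_{B}=M_{b}\bu$ and $(N_{b}\bu)_{I}=\bz$.

Let $\bw\in\mathbb{R}^{n}$ have entries $\omega_{j}=\int_{\Omega}\phi_{j}$, so that $\bw^{T}\by=\int_{\Omega}y_{h}$ and $\bw^{T}\one$ is the area of $\Omega$. We assume that $\bw_{I}\ne\bz$. For linear elements, which are used in the experiments of \cite{WZC}, this only says that the mesh has an interior node. For any degree it holds once $h$ is small, as shown next. Without it the lower bound in \eqref{target} is false, as shown at the end of Section~4.

\subsection{Standard estimates}

We use the textbook bounds for mass and stiffness matrices (see, e.g., \cite{ESW,EG}),
\begin{equation}\label{scaling}
\by^{T}M\by\asymp h^{2}|\by|^{2},\qquad
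\bu^{T}M_{b}\bu\asymp h|\bu|^{2},\qquad
|K\by|\lesssim|\by|,
\end{equation}
and the Poincar\'e and trace inequalities (see, e.g., \cite{EG}),
\begin{equation}\label{poincare}
\|z\|_{\Omega}+\|z\|_{\partial\Omega}\lesssim\|\nabla z\|_{\Omega}
\qquad\text{for } z\in H^{1}(\Omega)\text{ with }\int_{\Omega}z=0 .
\end{equation}
A count of the nodes also gives
\begin{equation}\label{weights}
|\bw_{B}|\lesssim|\bw_{I}|.
\end{equation}
Indeed, $\omega_{j}$ is a reference element constant times the area of the support of $\phi_{j}$, so either $\omega_{j}=0$ or $|\omega_{j}|\asymp h^{2}$. Since $m_{B}\lesssim h^{-1}$ and $n\lesssim h^{-2}$, we get $|\bw_{B}|\lesssim h^{3/2}$ and $|\bw|\ge\bw^{T}\one/\sqrt{n}\gtrsim h$. For $h$ below a fixed $h_{0}$, this gives $|\bw_{B}|\le|\bw|/2\le|\bw_{I}|$. For $h\ge h_{0}$, the assumption $\bw_{I}\neq\bz$ gives $|\bw_{I}|\gtrsim h^{2}\gtrsim|\bw_{B}|$.

\section{Extended system}

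\subsection{The regularized state equation}

Following \cite{BL,WZC}, the stiffness matrix is bordered by the mean value constraint:
\[
K_{e}=\begin{pmatrix}K&\bw\\ \bw^{T}&0\end{pmatrix}.
\]
For zero source, the state $\by$ and the multiplier $\lambda$ that belong to a control $\bu$ solve
\begin{equation}\label{state}
K\by+\lambda\bw=N_{b}\bu,\qquad \bw^{T}\by=0 .
\end{equation}
If $\bu=\bz$, then $\by^{T}K\by=0$, so $\by=\bz$ by \eqref{poincare}, and then $\lambda=0$. Hence $K_{e}$ is nonsingular, and \eqref{state} defines a matrix $Y\in\mathbb{R}^{n\times m_{B}}$ by $\by=Y\bu$.

\subsection{The permuted matrix and its preconditioner}

The matrices of \cite{WZC} are
\begin{equation}\label{AP}
\A=\begin{pmatrix}K_{e}&-N_{be}&\bz\\ Z_{e}^{T}&M_{be}&-N_{be}^{T}\\ M_{e}&Z_{e}&K_{e}\end{pmatrix},
\qquad
\PP=\begin{pmatrix}K_{e}&-N_{be}&\bz\\ \bz&M_{be}&-N_{be}^{T}\\ \bz&\bz&K_{e}\end{pmatrix},
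\end{equation}
where
\[
M_{e}=\begin{pmatrix}M&\bz\\ \bz&0\end{pmatrix},\quad
M_{be}=\begin{pmatrix}\beta M_{b}&\bz\\ \bz&\bw^{T}\one\end{pmatrix},\quad
N_{be}=\begin{pmatrix}N_{b}&\bz\\ \bz&0\end{pmatrix},\quad
Z_{e}=\begin{pmatrix}\bz&\bw\\ \bz&0\end{pmatrix}.
\]
The diagonal blocks in \eqref{AP} have orders $n+1$, $m_{B}+1$ and $n+1$, so the total order is $2n+m_{B}+3$.

\section{Spectral analysis}

\subsection{The characteristic polynomial}

Let $G=K_{e}^{-1}N_{be}$. By \eqref{state}, $G=\left(\begin{smallmatrix}Y&\bz\\ \ast&0\end{smallmatrix}\right)$ and $\bw^{T}Y=\bz$, so $Z_{e}^{T}G=\bz$. Put $t=1-\mu$. In $\A-\mu\PP$, add the first block column times $G$ to the second block column. Then add $G^{T}$ times the third block row to the second block row. This gives
\[
\det(\A-\mu\PP)
=\det\begin{pmatrix}tK_{e}&-tN_{be}&\bz\\ Z_{e}^{T}&tM_{be}&-tN_{be}^{T}\\ M_{e}&Z_{e}&tK_{e}\end{pmatrix}
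=\det\begin{pmatrix}tK_{e}&\bz&\bz\\ \ast&tM_{be}+G^{T}M_{e}G&\bz\\ \ast&\ast&tK_{e}\end{pmatrix}.
\]
The middle block on the right is $\operatorname{diag}(t\beta M_{b}+Y^{T}MY,\ t\,\bw^{T}\one)$. Dividing by $\det\PP=(\det K_{e})^{2}\det M_{be}$, we obtain
\begin{equation}\label{charpoly}
\det(\PP^{-1}\A-\mu I)=(1-\mu)^{2n+3}\,\det\Big((1-\mu)I+\frac1\beta M_{b}^{-1}Y^{T}MY\Big).
\end{equation}
The $m_{B}$ roots of the last factor are $\mu=1+\sigma/\beta$, where $\sigma$ runs through the eigenvalues of $Y^{T}MY\bu=\sigma M_{b}\bu$. This problem is symmetric and $M_{b}$ is positive definite. Hence each root has the form
\begin{equation}\label{rayleigh}
\mu=1+\frac1\beta\,\frac{\by^{T}M\by}{\bu^{T}M_{b}\bu},\qquad \by=Y\bu,\quad \bz\ne\bu\in\mathbb{R}^{m_{B}}.
\end{equation}

\subsection{Eigenvalue bounds}

It remains to estimate the quotient in \eqref{rayleigh}.

\begin{lemma}\label{lem}
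Under the assumptions of Section~2.1, every real solution of \eqref{state} satisfies
\[
h^{3}\,\bu^{T}M_{b}\bu\ \lesssim\ \by^{T}M\by\ \lesssim\ \bu^{T}M_{b}\bu .
\]
\end{lemma}

\begin{proof}
For the upper bound, multiply the first equation of \eqref{state} by $\by^{T}$. Since $y_{h}$ has mean zero, \eqref{poincare} gives
\[
\|\nabla y_{h}\|_{\Omega}^{2}=\int_{\partial\Omega}y_{h}u_{h}\,ds\lesssim\|\nabla y_{h}\|_{\Omega}\|u_{h}\|_{\partial\Omega},
\qquad\text{hence}\qquad
\|y_{h}\|_{\Omega}\lesssim\|\nabla y_{h}\|_{\Omega}\lesssim\|u_{h}\|_{\partial\Omega}.
\]
For the lower bound, split the same equation into its boundary and interior rows:
\[
(K\by)_{B}+\lambda\bw_{B}=M_{b}\bu,\qquad (K\by)_{I}+\lambda\bw_{I}=\bz .
\]
The interior rows and \eqref{weights} give $|\lambda\bw_{B}|\lesssim|\lambda\bw_{I}|\le|K\by|$. The boundary rows and \eqref{scaling} then give
\[
h|\bu|\lesssim|M_{b}\bu|\lesssim|K\by|\lesssim|\by| .
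\]
Therefore $\by^{T}M\by\gtrsim h^{2}|\by|^{2}\gtrsim h^{4}|\bu|^{2}\gtrsim h^{3}\,\bu^{T}M_{b}\bu$.
\end{proof}

Together, \eqref{charpoly}, \eqref{rayleigh} and Lemma~\ref{lem} prove the following result. Its last assertion uses only $h\le\operatorname{diam}\Omega$.

\begin{proposition}\label{main}
Let the discretization be as in Section~2.1, with $\bw_{I}\neq\bz$, and let $\A$ and $\PP$ be given by \eqref{AP}. For every $\beta>0$, the matrix $\PP^{-1}\A$ has the eigenvalue $1$ with algebraic multiplicity exactly $2n+3$. Its remaining $m_{B}$ eigenvalues are real and satisfy
\[
1+\frac{c\,h^{3}}{\beta}\ \le\ \mu\ \le\ 1+\frac{d_{0}}{\beta},
\]
with $c,d_{0}>0$ independent of $h$ and $\beta$. In particular, they lie in the interval \eqref{target} with $d=d_{0}\operatorname{diam}\Omega$.
\end{proposition}

We end with three comments on the relation to \cite{WZC}. None of them is needed for the proof.

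First, the multiplicity $2n+2$ stated there has to be read as ``at least $2n+2$''. The count $(2n+2)+m_{B}$ is one less than the order of the matrix. The extra factor $1-\mu$ in \eqref{charpoly} comes from the entry $\bw^{T}\one$ of $M_{be}$.

Second, the condition $\bw_{I}\ne\bz$ is not stated there, but it is necessary. If $\bw_{I}=\bz$, then $\bu=M_{b}^{-1}\bw_{B}\ne\bz$, $\by=\bz$, $\lambda=1$ solve \eqref{state}. Thus $Y^{T}MY$ is singular, and by \eqref{charpoly} fewer than $m_{B}$ eigenvalues differ from $1$.

Third, the proof above bypasses a gap in the original argument. Lemma~1 of \cite{WZC} asserts that $K$ and the leading $n\times n$ block $J$ of $K_{e}^{-1}$ share the eigenvectors of their nonzero eigenvalues. For $K$ these vectors span $\one^{\perp}$, while for $J$ they lie in $\bw^{\perp}$ because $\bw^{T}J=\bz$. The assertion therefore requires $\bw$ to be a multiple of $\one$, which already fails for linear elements on a uniform triangulation of the square.

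\section{Conclusion}

The eigenvalues of $\PP^{-1}\A$ different from $1$ are values of $1+\beta^{-1}\|y_{h}\|_{\Omega}^{2}/\|u_{h}\|_{\partial\Omega}^{2}$, where $y_{h}$ is the mean-zero discrete state of the control $u_{h}$. Testing the state equation with the state bounds this quotient from above, and separating its boundary and interior rows bounds it from below. For the discretizations of Section~2.1 and exact solves in the preconditioner, this proves the eigenvalue bounds of Wang, Zhang and Chen, with an upper bound that does not depend on the mesh size.

\end{document}
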